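\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exple}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Correlated Multi-armed Bandits:\\ A Short Proof of the C-UCB Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit model of Gupta, Joshi and Ya\u{g}an, in which every reward is a known function of one hidden random variable. Their main theorem bounds the expected regret of the C-UCB algorithm by $C\cdot\OO(\log T)+\OO(1)$, where $C$ counts the \emph{competitive} arms. We prove it, with smaller explicit constants, from Hoeffding's inequality and two short lemmas. The original analysis is built on showing that the algorithm rarely discards the best arm. We observe that this step is unnecessary, because an arm that discards the best arm has an optimistic index itself. Consequently C-UCB obeys the classical UCB1 bound with no extra term, and the sample-path form of that bound shows that non-competitive arms receive $\OO(1)$ pulls.
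\end{abstract}

\section{Introduction}

\textbf{Correlated Multi-armed Bandits.}
A player who faces $K$ unrelated arms must in general try each inferior arm on the order of $\log T$ times in $T$ rounds \cite{LR}, and the UCB1 algorithm \cite{ACF} attains this order. Gupta, Joshi and Ya\u{g}an \cite{GJY} showed that less exploration can suffice when all rewards are known functions of a latent random variable. Their algorithm, C-UCB, uses the samples of the most pulled arm to discard some arms for the current round, and applies UCB1 to the rest. Their main result \cite[Theorem 3]{GJY} says that only the competitive arms contribute a logarithmic term to the regret.

\medskip\noindent
\textbf{Related Work.}
The proof in \cite{GJY} uses seven lemmas (Lemmas 1--3 and 5--8 there). It first bounds the probability that the best arm is discarded. From this it bounds the probability that a heavily pulled inferior arm is pulled again, and a telescoping sum then gives a tail bound on the number of pulls of that arm. The same scheme is used for structured bandits in \cite{GCMJY}. The later paper \cite{GCJY} treats a more general model with a modified discarding rule, and obtains bounds of the same form, which are applied in \cite{JFM}. We know of no shorter published proof for C-UCB.

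The closest argument for another algorithm is that of Lattimore and Munos \cite{LM}. It already contains the plan that both \cite{GJY} and we follow for bounded regret: inferior arms get few pulls, so the best arm gets at least a $1/K$ share, so its samples rule out other arms. It too passes through a tail bound on the numbers of pulls. Our count of the pulls of an optimistic algorithm is the standard one \cite{ACF,LM}. A pseudo-reward estimate plus a confidence radius, which we use only in the analysis, appears as the ``pseudoUCB'' index in work on best-arm identification \cite{GJY21}.

\medskip\noindent
\textbf{Main Contributions.}
We prove \cite[Theorems 1--3]{GJY} for the same algorithm under the same gap conditions. Two observations shorten the proof.
\begin{enumerate}
\item \emph{Discarding the best arm preserves optimism.} While the confidence bounds hold, the arm that C-UCB pulls has index at least the optimal mean, whether or not the best arm is a candidate. So we never estimate the probability that the best arm is discarded. We have not found this observation in earlier work.
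\item \emph{One expectation replaces the tail bounds.} Let $W$ count the times at which a confidence bound fails. The usual UCB count holds on each sample path, for all horizons at once, with additive error $W$. So the best arm is the most pulled arm after a time that is linear in $W$, and only $\E[W]$ is needed.
\end{enumerate}
Lemmas 5, 6 and 8 of \cite{GJY} thus drop out. Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the setting, and Section~\ref{sec:regret} states the bounds. The entire proof of the main theorem is in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\medskip\noindent
\textbf{Applications.}
The same two lemmas give a sharper bound for non-competitive arms (Corollary~\ref{cor:sharp}). They also give the worst case bound \cite[Theorem 5]{GJY}, whose original proof takes four further lemmas. The lower bound \cite[Theorem 4]{GJY} is a separate result, which we do not treat.

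\section{Problem Formulation}
\label{sec:problem}

\subsection{Model and Regret}

There are $K\ge2$ arms with known reward functions $g_1,\dots,g_K$. As in the regret analysis of \cite{GJY}, these take values in $[0,1]$. Let $x_1,x_2,\dots$ be independent copies of a latent variable $X$ of unknown law, which may be discrete, continuous or a vector. In round $t$ the player chooses an arm $k_t$ from past observations and sees only $g_{k_t}(x_t)$.

Write $\mu_k=\E[g_k(X)]$. The best arm $k^*$ is assumed unique, and we set $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. Let $n_k(t)$ count the pulls of arm $k$ in rounds $1,\dots,t$. Logarithms are natural.

\begin{defn}[Regret]
$\Reg(T)=\sum_{t=1}^T\bigl(g_{k^*}(x_t)-g_{k_t}(x_t)\bigr)$.
\end{defn}

Since $x_t$ is independent of $k_t$,
\begin{equation}\label{eq:decomp}
\E[\Reg(T)]=\sum_{k\ne k^*}\Delta_k\,\E[n_k(T)].
\end{equation}

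\subsection{Discarding the Best Arm: Intuition and an Example}

An upper confidence bound algorithm does not need the best arm to be available. It needs only some available arm whose index is at least $\mu_{k^*}$.

\begin{exple}[Two Opposite Arms]\label{ex:two}
Let $X$ be Bernoulli with parameter $p$, and let $g_1(x)=x$ and $g_2(x)=1-x$. For $p=0.6$, arm 1 is best. Suppose that arm 2 has been pulled most and has average reward $0.55$. Its samples suggest that arm 1 is worth $0.45$, so C-UCB discards arm 1. This estimate is too low by $0.15$. But it was computed from the samples of arm 2, so its confidence radius equals the exploration bonus of arm 2. If the radius covers the error, the index of arm 2 is at least $0.55+0.15>\mu_1$.
\end{exple}

\section{The C-UCB Algorithm}
\label{sec:algorithm}

The notions in this section are those of \cite{GJY}.

\subsection{Pseudo-Rewards}

\begin{defn}[Pseudo-Reward]
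For arms $\ell,j$ and a value $r$ of $g_j$, let
\[
s_{\ell,j}(r)=\sup_{x:\,g_j(x)=r}g_\ell(x),
\qquad
\phi_{\ell,j}=\E\bigl[s_{\ell,j}(g_j(X))\bigr].
\]
If $n_j(t)\ge1$, let $\hat\mu_j(t)$ and $\hat\phi_{\ell,j}(t)$ be the averages of $r$ and of $s_{\ell,j}(r)$ over the rewards $r$ returned by arm $j$ in the first $t$ rounds.
\end{defn}

Pseudo-rewards lie in $[0,1]$. From $s_{j,j}(r)=r$ and $s_{\ell,j}(g_j(x))\ge g_\ell(x)$ we get
\begin{equation}\label{eq:basic}
\hat\phi_{j,j}(t)=\hat\mu_j(t),\qquad \phi_{\ell,j}\ge\mu_\ell .
\end{equation}

\subsection{Competitive and Non-competitive Arms}

\begin{defn}[Pseudo-Gap and Competitiveness]
The pseudo-gap of an arm $k\ne k^*$ is $\tilde\Delta_{k,k^*}=\mu_{k^*}-\phi_{k,k^*}$. The arm is \emph{non-competitive} if this number is positive, and \emph{competitive} otherwise. We write $\mathcal N$ and $\mathcal C$ for these two sets of arms, and $C=|\mathcal C|$.
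\end{defn}

\subsection{The Arm Selection Rule}

The UCB1 index of arm $k$ after $t$ rounds is
\[
I_k(t)=\hat\mu_k(t)+c_{t,n_k(t)},\qquad c_{t,n}=\sqrt{\frac{2\log t}{n}},
\]
with $I_k(t)=\infty$ if $n_k(t)=0$.\footnote{All indices are refreshed in every round, as in Section 3.3 and the proofs of \cite{GJY}. The pseudo-code there displays the update only for the arm just pulled.} The first arm is arbitrary. For $t\ge1$, round $t+1$ has three steps.
\begin{enumerate}
\item Find an arm $L$ that maximizes $n_L(t)$. We call it the \emph{leader}. Note that $n_L(t)\ge t/K$.
\item Form the candidate set $\mathcal A_t=\{k:\hat\phi_{k,L}(t)\ge\hat\mu_L(t)\}$. By \eqref{eq:basic}, it contains $L$.
\item Pull an arm of $\mathcal A_t$ with the largest index $I_k(t)$.
\end{enumerate}
Ties may be broken by any rule that uses only the observed past and independent randomness.

\section{Regret Analysis and Bounds}
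\label{sec:regret}

All bounds below hold for every $T\ge1$. Their proofs are in the appendices.

\subsection{Instance-Dependent Bounds}

Theorems~\ref{thm:nc}--\ref{thm:main} are numbered to match their counterparts in \cite{GJY}.

\begin{thm}[Pulls of a Non-competitive Arm]\label{thm:nc}
Let $k\ne k^*$, and suppose that for some $t_0\ge2$,
\begin{equation}\label{eq:hyp}
\Delta_{\min}\ge4\sqrt{\frac{K\log t_0}{t_0}}
\qquad\text{and}\qquad
\tilde\Delta_{k,k^*}\ge2\sqrt{\frac{2K\log t_0}{t_0}} .
\end{equation}
Then $\E[n_k(T)]\le 2t_0$.
\end{thm}

\begin{thm}[Pulls of Any Sub-optimal Arm]\label{thm:c}
For every $k\ne k^*$,
\[
\E[n_k(T)]\le\frac{8\log T}{\Delta_k^2}+1+\frac{\pi^2}{3}.
\]
\end{thm}

Together these give the main theorem.

\begin{thm}[Expected Regret of C-UCB]\label{thm:main}
Suppose that $t_0\ge2$ satisfies \eqref{eq:hyp} for every $k\in\mathcal N$. Then
\begin{align*}
\E[\Reg(T)]
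&\le\sum_{k\in\mathcal C}\Delta_k\left(\frac{8\log T}{\Delta_k^2}+1+\frac{\pi^2}{3}\right)+2t_0\sum_{k\in\mathcal N}\Delta_k\\
&=C\cdot\OO(\log T)+\OO(1).
\end{align*}
\end{thm}

Such a $t_0$ exists for every instance, because $(\log t)/t\to0$. In particular the expected regret is bounded when $C=0$.

\begin{rem}[Comparison with the Original Bound]
The bound in \cite[Theorem 3]{GJY} is $\sum_{k\in\mathcal C}\Delta_kU_k^{(c)}(T)+\sum_{k\in\mathcal N}\Delta_kU_k^{(nc)}(T)$, where
\begin{align*}
U_k^{(c)}(T)&=\frac{8\log T}{\Delta_k^2}+1+\frac{\pi^2}{3}+\sum_{t=1}^Tt\exp\Bigl(-\frac{t\Delta_{\min}^2}{2K}\Bigr),\\
U_k^{(nc)}(T)&=Kt_0+K(K-1)\sum_{t=Kt_0}^T3\Bigl(\frac tK\Bigr)^{-2}+\sum_{t=1}^Tt^{-3}.
\end{align*}
Since $2t_0\le Kt_0$, Theorem~\ref{thm:main} implies it term by term, for every $T$. The sum in $U_k^{(c)}$, whose limit is of order $K^2/\Delta_{\min}^4$, pays for the rounds in which the best arm is discarded. Without it, the bound is exactly the one proved for UCB1 in \cite{ACF}.
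\end{rem}

\begin{rem}[The Range of $t_0$]
The statement in \cite{GJY} reads $t_0>0$, but its proof needs $(\log t)/t\le(\log t_0)/t_0$ for $t>t_0$, which forces $t_0\ge e$. The later formulation requires $t_0\ge2$, as we do (see \cite[Lemma 5]{JFM}). Some such condition is necessary. At $t_0=1$ the conditions \eqref{eq:hyp} hold for all non-competitive arms, and $U_k^{(nc)}(T)<19$ when $K=2$. In Example~\ref{ex:two} with $p=1/2$, however, some arm has $\E[n_k(40)]\ge20$. This expectation is continuous in $p$, and an arbitrarily small change of $p$ makes that arm non-competitive.
\end{rem}

One more step shows that a non-competitive arm essentially obeys the UCB1 bound for horizon $2t_0$.

\begin{coro}[A Sharper Constant]\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:nc}, $\E[n_k(T)]\le 8\log(2t_0)/\Delta_k^2+5$.
\end{coro}

\subsection{Worst Case Bound}

Because $\Delta_{\min}$ does not occur in Theorem~\ref{thm:c}, the textbook passage to a gap-free bound applies.

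\begin{thm}[Worst Case Regret]\label{thm:worst}
For every instance, $\E[\Reg(T)]\le4\sqrt{2KT\log T}+5K$.
\end{thm}

\section{Concluding Remarks}

C-UCB compares two averages over the samples of one arm, and it always keeps that arm as a candidate. These two features make it an optimistic algorithm, so the UCB1 analysis applies to it. The latent variable enters only through \eqref{eq:basic}. The proof therefore covers any pseudo-rewards in $[0,1]$ with those two properties, under the selection rule of Section~\ref{sec:algorithm}. The rule of \cite{GCJY} compares averages over the samples of different arms, and we make no claim about it.

\appendix

\section{Standard Tools}

\begin{fact}[Hoeffding's Inequality \cite{H}]\label{fact:H}
Let $\bar Z$ be the average of $n$ i.i.d.\ random variables with values in $[a,b]$ and mean $m$. For $\delta\ge0$, each of $\Pr(\bar Z\ge m+\delta)$ and $\Pr(\bar Z\le m-\delta)$ is at most $\exp\bigl(-2n\delta^2/(b-a)^2\bigr)$.
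\end{fact}

As usual \cite[Section 4.6]{LS}, we draw the rewards in advance. Take an array of independent variables $R_{j,i}$ whose row $j$ consists of copies of $g_j(X)$, and let the $i$th pull of arm $j$ return $R_{j,i}$. Each pull still returns a fresh sample from the chosen arm, so the law of the pulls and observed rewards is unchanged. Put
\[
\hat\mu_j^{[n]}=\frac1n\sum_{i=1}^nR_{j,i},
\qquad
\hat\phi_{\ell,j}^{[n]}=\frac1n\sum_{i=1}^ns_{\ell,j}(R_{j,i}).
\]
At $n=n_j(t)$ these equal $\hat\mu_j(t)$ and $\hat\phi_{\ell,j}(t)$.

\section{The Two Lemmas}
\label{app:lemmas}

For an arm $j$ and a time $t\ge1$, let $F_j(t)$ be the event that, for some $1\le n\le t$,
\[
\hat\mu_j^{[n]}>\mu_j+c_{t,n}
\qquad\text{or}\qquad
\hat\phi_{k^*,j}^{[n]}<\mu_{k^*}-c_{t,n}.
\]
Call $t$ \emph{bad} if $F_j(t)$ occurs for some arm $j$ with $n_j(t)\ge1$, and \emph{good} otherwise. Let $W$ be the total number of bad times $t\ge1$. At a good time, every arm $j$ that has been pulled satisfies
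\begin{equation}\label{eq:good}
I_j(t)\le\mu_j+2c_{t,n_j(t)}
\qquad\text{and}\qquad
\hat\phi_{k^*,j}(t)+c_{t,n_j(t)}\ge\mu_{k^*}.
\end{equation}

\begin{lem}\label{lem:W}
$\E[W]\le\pi^2/3$.
\end{lem}

\begin{proof}
By Fact~\ref{fact:H} and $\phi_{k^*,j}\ge\mu_{k^*}$, each of the $2t$ inequalities defining $F_j(t)$ has probability at most $\exp(-2nc_{t,n}^2)=t^{-4}$. So $\Pr(F_j(t))\le2t^{-3}$.

The event $F_j(t)$ depends only on row $j$. The event $\{n_j(t)\ge1\}$ is independent of that row, because the algorithm reads none of it before first choosing arm $j$. At most $t$ arms are pulled in $t$ rounds, so
\[
\Pr(t\text{ is bad})\le2t^{-3}\sum_{j=1}^K\Pr\bigl(n_j(t)\ge1\bigr)\le2t^{-2}.
\]
Now sum over $t\ge1$.
\end{proof}

\begin{lem}\label{lem:path}
On every sample path, for all $k\ne k^*$ and all $T\ge1$,
\[
n_k(T)\le\frac{8\log T}{\Delta_k^2}+1+W.
\]
\end{lem}

\begin{proof}
Let $t$ be a good time, with leader $L$. We claim that some candidate has index at least $\mu_{k^*}$. If $k^*\in\mathcal A_t$, then $k^*$ is such a candidate: either its index is infinite, or the second part of \eqref{eq:good} applies with $j=k^*$. If $k^*\notin\mathcal A_t$, then $\hat\mu_L(t)>\hat\phi_{k^*,L}(t)$, and the leader is such a candidate:
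\[
I_L(t)=\hat\mu_L(t)+c_{t,n_L(t)}>\hat\phi_{k^*,L}(t)+c_{t,n_L(t)}\ge\mu_{k^*}.
\]

Now suppose that arm $k$ is pulled in a round $t+1\le T$, with $t$ good and $n_k(t)\ge1$. The claim and \eqref{eq:good} give $\mu_{k^*}\le I_k(t)\le\mu_k+2c_{t,n_k(t)}$. Hence
\[
1\le n_k(t)\le\frac{8\log T}{\Delta_k^2}.
\]
Distinct pulls of arm $k$ have distinct values of $n_k(t)$, so there are at most $8\log T/\Delta_k^2$ pulls of this kind. Every other pull of arm $k$ is its first or directly follows a bad time.
\end{proof}

\section{Proofs of the Instance-Dependent Bounds}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Since $\Delta_{\min}\le1$ and $t_0\ge2$, condition \eqref{eq:hyp} gives $t_0\ge16K\log2>10K$. Thus $(\log t)/t$ decreases for $t\ge t_0$, and \eqref{eq:hyp} yields
\begin{equation}\label{eq:late}
\frac{8\log t}{\Delta_{\min}^2}\le\frac{t}{2K}
\qquad\text{and}\qquad
\frac{t\tilde\Delta_{k,k^*}^2}{2K}\ge4\log t
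\qquad\text{for all }t\ge t_0 .
\end{equation}

Put $\tau=t_0+2K(1+W)$. At any time $t>\tau$, Lemma~\ref{lem:path} and \eqref{eq:late} show that every arm $j\ne k^*$ has
\[
n_j(t)\le\frac t{2K}+1+W<\frac tK .
\]
The leader has at least $t/K$ pulls, so it is $k^*$. Arm $k$ can then be a candidate in round $t+1$ only on the event
\[
H_t=\bigl\{\hat\mu_{k^*}^{[n]}-\hat\phi_{k,k^*}^{[n]}\le0\ \text{ for some integer } n\in[t/K,\,t]\bigr\}.
\]
Therefore, on every sample path,
\begin{equation}\label{eq:split}
n_k(T)\le(\tau+1)+\sum_{t>t_0}\mathbf 1_{H_t},
\end{equation}
where the first term bounds the pulls in rounds $1,\dots,\lfloor\tau\rfloor+1$.

We estimate $\Pr(H_t)$ by the same computation as in \cite[Lemma 7]{GJY}. The difference in $H_t$ is an average of $n$ i.i.d.\ variables in $[-1,1]$ with mean $\tilde\Delta_{k,k^*}$. For each fixed $t>t_0$, Fact~\ref{fact:H}, a union bound over $n$, and \eqref{eq:late} give
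\[
\Pr(H_t)\le t\exp\Bigl(-\frac{t\tilde\Delta_{k,k^*}^2}{2K}\Bigr)\le t^{-3}.
\]
These probabilities sum to less than $1/2$. Taking expectations in \eqref{eq:split} and using Lemma~\ref{lem:W},
\[
\E[n_k(T)]\le t_0+2K\Bigl(1+\frac{\pi^2}3\Bigr)+2\le t_0+10K\le2t_0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
Take expectations in Lemma~\ref{lem:path} and apply Lemma~\ref{lem:W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{eq:decomp}, use Theorem~\ref{thm:nc} for $k\in\mathcal N$ and Theorem~\ref{thm:c} for $k\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Lemma~\ref{lem:path} holds for all horizons at once, so it holds for the almost surely finite horizon $\lfloor\tau\rfloor+1$. We may thus replace the term $\tau+1$ in \eqref{eq:split} by $8\log(\tau+1)/\Delta_k^2+1+W$. The proof of Theorem~\ref{thm:nc} shows that $\E[\tau+1]\le2t_0$, so $\E[\log(\tau+1)]\le\log(2t_0)$ by Jensen's inequality. The remaining terms have expectation at most $1+\pi^2/3+1/2<5$.
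\end{proof}

\section{Proof of the Worst Case Bound}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We split the arms by the size of their gaps, as in \cite[Chapter 7]{LS}. The case $T=1$ is trivial, so let $T\ge2$ and $\varepsilon=\sqrt{8K\log T/T}$. In \eqref{eq:decomp}, the arms with $\Delta_k\le\varepsilon$ contribute at most $T\varepsilon$ in total. By Theorem~\ref{thm:c}, each other arm contributes at most $8\log T/\varepsilon+5$. Hence
\[
\E[\Reg(T)]\le T\varepsilon+\frac{8K\log T}{\varepsilon}+5K=4\sqrt{2KT\log T}+5K. \qedhere
\]
\end{proof}

\end{document}
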